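# Fixed-Point Characterisations of All Extremal Distributions under Marginal and Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimise a ratio of expectations over the distributions that give prescribed laws to finitely many statistics and satisfy finitely many moment constraints. For prescribed partition masses and piecewise continuous functions, Salako and Muhammad located the support of a discrete extremal distribution by two fixed-point conditions. We extend these conditions to arbitrary integrable Borel functions, and show that they describe every weak limit of a minimising sequence. We give a necessary and sufficient condition on the constraints for the characterisation to hold for all objectives. The condition holds for one prescribed law with any bounded moment constraints, without a constraint qualification. For overlapping marginals, it holds for every feasible specification exactly when the overlap pattern is acyclic. On every cyclic pattern there are smooth data for which no support condition can identify the extremal distributions.

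## 1. Introduction

Many bounds in robust inference are values of the following problem. Let $K:=[0,1]^d$. For $j=1,\dots,J$, let $T_j$ be a Borel map from $K$ to a compact metric space $Y_j$, and let $\mu_j\in\mathcal P(Y_j)$. Let $\psi:K\to\mathbb R^q$, $q\ge0$, be Borel, with $|\psi|\le w:=\sum_jw_j\circ T_j$ for some non-negative $\mu_j$-integrable $w_j$. Any bounded $\psi$ qualifies. Assume that

$$\mathcal D:=\{\mathbb P\in\mathcal P(K):\ (T_j)_\#\mathbb P=\mu_j\text{ for all }j,\ \ \mathbb E_{\mathbb P}[\psi]=0\}$$

is non-empty. Call a pair of real Borel functions $(f,g)$ *admissible* if both are integrable under every $\mathbb P\in\mathcal D$ and $\inf_{\mathcal D}\mathbb E_{\mathbb P}[g]>0$. The problem is

$$\phi^*:=\inf_{\mathbb P\in\mathcal D}\frac{\mathbb E_{\mathbb P}[f]}{\mathbb E_{\mathbb P}[g]}.\tag{1}$$

An *extremal prior* is a weak limit of priors in $\mathcal D$ whose objective values tend to $\phi^*$. It need not be feasible, and its own objective value need not be $\phi^*$.

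Salako and Muhammad (2026) study the case in which the cells of a partition $K_1,\dots,K_n$ have prescribed masses $p_i>0$. For continuous $f,g$ they obtain an extremal prior $\sum_ip_i\delta_{x_i}$ from two conditions in the style of Dinkelbach (1967): (E1) $x_i$ minimises $f-\phi^*g$ on $\overline K_i$, and (E2) the resulting ratio equals $\phi^*$. This is the content of their Theorems 2.9 and 2.11, and their Theorem 2.13 adapts it to piecewise continuous functions. For bounded Borel functions they obtain an extremal prior by approximation, without a fixed-point condition (Theorem 2.15). Outside specific examples, they treat marginals by discretisation under vanishing-oscillation hypotheses. They leave the location of the support under moment constraints as a proposed extension.

Related results come from duality theory. Moment constraints alone are classical (Kemperman, 1968; Betrò et al., 1994), and Bouchard and Nutz (2015) handle finitely many linear constraints without an interiority assumption. Kellerer (1984) proves duality and dual attainment for Borel costs and non-overlapping marginals. For two marginals and one Borel cost, Beiglböck and Pratelli (2012) identify the relaxed cost that governs minimising sequences. For continuous costs, Zaev (2015) adds linear constraints, and the preprint arXiv:2612.49579 proves dual attainment for two marginals under a Slater-type condition. Overlapping marginals are studied by Rüschendorf (1991) and Gladkov et al. (2022). The latter prescribe all $k$-dimensional marginals, prove dual attainment for continuous costs under two-sided density bounds, and show that attainment can fail without them.

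This paper makes three contributions: **i)** it gives an (E1)–(E2) system that describes *all* extremal priors for *all* admissible $f,g$; **ii)** it proves that this description is available for all objectives if and only if the constraints have a property that we call regularity; and **iii)** it establishes regularity for the main classes of constraints, and determines exactly which patterns of overlapping marginals guarantee it. We know of no earlier version of the criterion in ii) or the classification in iii).

Section 2 states the results. Section 3 specialises them, recovering the partition conditions and settling the proposed extension for bounded moment functions. Section 4 discusses their scope. The proofs are in the appendices.

## 2. Methodology

We attach multipliers to the constraints, lift (1) to a compact problem that records the limiting values of $f$, $g$ and $\psi$, and solve the lifted problem by fixed-point conditions.

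A Borel subset of $K$ is *polar* if it is null under every $\mathbb P\in\mathcal D$. A statement holds *quasi-surely* (q.s.) if it holds outside a polar set. We formulate dual inequalities quasi-surely, as Beiglböck et al. (2017) do for martingale transport.

**Definition 2.1** (Potentials and regularity). A *multiplier* is an element $u=(u_1,\dots,u_J,\lambda)$ of $\mathcal U:=\prod_jL^1(\mu_j)\times\mathbb R^q$, with norm $\|u\|:=\sum_j\|u_j\|_1+|\lambda|$. Its *potential* and *mean* are

$$U_u:=\sum_ju_j\circ T_j+\lambda\cdot\psi,\qquad\bar u:=\sum_j\int u_j\,d\mu_j.$$

The specification $\mathcal D$ is *regular* if there is $C<\infty$ with the following property: whenever $U_u\ge0$ q.s., some $v\in\mathcal U$ satisfies $U_v=U_u$ q.s. and $\|v\|\le C\bar u$.

We use real-valued Borel versions of the $u_j$. Note that $\mathbb E_{\mathbb P}[U_u]=\bar u$ for every $\mathbb P\in\mathcal D$, and that regularity does not involve $f$ or $g$.

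### 2.1. An Equivalent Lifted Formulation of (1)

Let $\Omega:=K\times\prod_jY_j\times\mathbb R^q\times\mathbb R^2$, with points $\omega=(x,y,z,a,b)$, and put

$$\iota(x):=\bigl(x,(T_j(x))_j,\psi(x),f(x),g(x)\bigr).$$

A *box* is a set $O\cap\bigcap_j\{y_j\in A_j\}$, with $O\subseteq\Omega$ open and each $A_j$ Borel. It is *idle* if its preimage under $\iota$ is polar. A *thin* set is a set $\bigcup_j\{y_j\in N_j\}$, with each $N_j$ Borel and $\mu_j$-null.

**Proposition 2.2** (Essential graph). *There is a set $G\subseteq\Omega$ whose complement is a countable union of idle boxes, and whose intersection with each idle box lies in a thin set. Any two such sets agree outside a thin set.*

*Moreover, let $H(\omega)=c(\omega)+\sum_jv_j(y_j)$, with $c$ continuous and each $v_j$ Borel. Then $H\circ\iota\ge0$ q.s. if and only if $H\ge0$ on $G\setminus N$ for some thin $N$.*

*Proof.* See Appendix A.

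Define the lifted class

$$\widehat{\mathcal D}:=\{\mathbb Q\in\mathcal P(\Omega):\ \mathbb Q(G)=1,\ \ y_j\sim\mu_j\text{ for all }j,\ \ \mathbb E_{\mathbb Q}[z]=0\}.$$

Here $z$ is integrable, because Proposition 2.2 gives $|z|\le\sum_jw_j(y_j)$ almost surely.

**Proposition 2.3** (Duality with attainment). *Let $\mathcal D$ be regular, and let $c$ be Borel and integrable under every $\mathbb P\in\mathcal D$. Then $V:=\sup_{\mathcal D}\mathbb E_{\mathbb P}[c]$ is finite, and some multiplier satisfies $U_u\ge c$ q.s. and $\bar u=V$.*

*Proof.* See Appendix B.

**Proposition 2.4** (Exact lifting). *Let $\mathcal D$ be regular and $(f,g)$ admissible. Then $\widehat{\mathcal D}$ is weakly compact and equals the weak closure of $\{\iota_\#\mathbb P:\mathbb P\in\mathcal D\}$. Furthermore,*

$$\phi^*=\min_{\mathbb Q\in\widehat{\mathcal D}}\frac{\mathbb E_{\mathbb Q}[a]}{\mathbb E_{\mathbb Q}[b]},\tag{2}$$

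*and the extremal priors are exactly the $x$-marginals of the minimisers in (2).*

*Proof.* See Appendix C.

**Remarks:** The set $G$ is a set-valued counterpart of the rectified cost of Beiglböck and Pratelli (2012). It is needed because $f$, $g$ and $\psi$ must be relaxed jointly. Its construction uses the covering argument for measurable rectangles found in Erdos et al. (1998). The closure argument in Appendix B follows Delbaen and Schachermayer (1994).

### 2.2. Solutions to Problem (1)

**Definition 2.5** (Fixed-point triple). The *Dinkelbach difference* with multiplier $u$ is

$$h_{\phi,u}(\omega):=a-\phi b-\lambda\cdot z-\sum_ju_j(y_j).$$

A triple $(\phi,u,\mathbb Q)\in\mathbb R\times\mathcal U\times\widehat{\mathcal D}$ is a *fixed-point triple* if:

- **(E1)** for some thin $N$, the measure $\mathbb Q$ is concentrated on $M:=\operatorname{argmin}_{G\setminus N}h_{\phi,u}$;
- **(E2)** $a$ and $b$ are $\mathbb Q$-integrable, $\mathbb E_{\mathbb Q}[b]>0$, and $\phi=\mathbb E_{\mathbb Q}[a]/\mathbb E_{\mathbb Q}[b]$.

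**Theorem 2.6** (Borel $f,g$ under general constraints). *The following are equivalent.*

1. *$\mathcal D$ is regular.*
2. *Every admissible $(f,g)$ has a fixed-point triple with $\phi=\phi^*$.*
3. *Every Borel function that has the same finite expectation under all $\mathbb P\in\mathcal D$ is q.s. equal to a potential.*

*Suppose these hold. Let $(f,g)$ be admissible, and let $(\phi,u,\mathbb Q)$ be any fixed-point triple, with minimising set $M$. Then $\phi=\phi^*$, and*

$$\{\text{extremal priors}\}=\{x\text{-marginal of }\mathbb Q':\ \mathbb Q'\in\widehat{\mathcal D},\ \mathbb Q'(M)=1\}.\tag{3}$$

*Each $\mathbb Q'$ in (3) gives a fixed-point triple $(\phi^*,u,\mathbb Q')$.*

*Proof.* See Appendix D.

**Remarks:** One multiplier and one set $M$ serve for all extremal priors. If $\mathcal D$ is not regular, the proof shows that statement 2 already fails for some $f\ge0$ with $g\equiv1$.

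### 2.3. Regular and Irregular Specifications

Let $\mathcal H=\{S_1,\dots,S_J\}$ be a family of subsets of $\{1,\dots,d\}$. A *marginal specification on $\mathcal H$* has $T_j(x)=x_{S_j}$ and $q=0$. The family is *acyclic* if it can be ordered so that, for each $j\ge2$, the set $S_j\cap(S_1\cup\dots\cup S_{j-1})$ lies in some $S_i$ with $i<j$. Disjoint blocks and the edges of a tree are examples.

**Theorem 2.7** (Regular specifications). *A non-empty $\mathcal D$ is regular in each of the following cases.*

**(a)** *$J=1$, with no further assumption on $\psi$.*

**(b)** *$\mathcal D$ is a marginal specification on an acyclic family. Here every q.s. non-negative potential has a representation with all $u_j\ge0$, so $C=1$.*

**(c)** *$\mathcal D$ is a marginal specification on any family, and there are a product probability measure $\pi=\bigotimes_{i=1}^d\pi_i$, a prior $\nu\in\mathcal D$ and $\delta>0$ such that $\nu\ge\delta\pi$ and $\delta\mu_j\le\pi_{S_j}$ for all $j$.*

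**(d)** *The class $\mathcal D^\circ$ obtained by dropping the moment constraints is regular, and $0$ is in the relative interior of $\{\mathbb E_{\mathbb P}[\psi]:\mathbb P\in\mathcal D^\circ\}$.*

*The polar sets are as follows. In (a), at most $q$ reduction steps produce a Borel set $K'\subseteq K$ such that a Borel set $A$ is polar exactly when $\mu_1(T_1(A\cap K'))=0$. In (b) and (c), the polar sets are the Borel subsets of sets $\bigcup_j\{x_{S_j}\in N_j\}$ with $\mu_j(N_j)=0$. In (d), $\mathcal D$ and $\mathcal D^\circ$ have the same polar sets.*

*Proof.* See Appendix E.

**Theorem 2.8** (Irregular specifications). *Take $g\equiv1$.*

**(a)** *On every family that is not acyclic, there are a marginal specification, a $C^\infty$ function $f:K\to[0,1]$, and priors $\mathbb P_-,\mathbb P_+\in\mathcal D$ with $C^\infty$ densities and the same null sets, such that $\mathbb P_-$ attains $\phi^*$ and $\mathbb P_+$ is not extremal.*

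**(b)** *For $d=2$ and $f=(x_1-x_2)^2$, there are two marginal densities and one constraint $\mathbb P(F)=1$, with $F$ compact, such that $\mathcal D$ is a non-degenerate segment of mutually equivalent priors, exactly one of which is extremal.*

*Neither specification is regular.*

*Proof.* See Appendix F.

**Remarks:** Theorems 2.6–2.8 show that the fixed-point characterisation holds for all feasible marginals on $\mathcal H$ and all objectives **if and only if $\mathcal H$ is acyclic**. Vorob'ev (1962) found the same dividing line for a different question, the extension of consistent marginals. Theorem 2.8 excludes every criterion of the form $\mathbb P(\Gamma)=1$, since such a criterion cannot distinguish equivalent priors. Its part (b) shows that Theorem 2.7(a) fails for $J=2$, and that the interiority assumption in Theorem 2.7(d) cannot be dropped.

The hypothesis of Theorem 2.7(c) is a slight weakening of the reducibility condition of Gladkov et al. (2022). With Proposition 2.3, it gives dual attainment for Borel costs and arbitrary families $\mathcal H$.

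## 3. Applications

### 3.1. Partition Masses or One Marginal, with Moment Constraints

Let $J=1$, and take $K'$ from Theorem 2.7. For $y\in Y_1$, let $G_y$ be the closure of

$$\{(x,\psi(x),f(x),g(x)):\ x\in K',\ T_1(x)=y\}.$$

**Corollary 3.1.** *For every admissible $(f,g)$ there is $\lambda\in\mathbb R^q$ with the following property. A prior is extremal if and only if it is the $x$-marginal of some $\mathbb Q\in\mathcal P(\Omega)$ under which $y\sim\mu_1$, $\mathbb E_{\mathbb Q}[z]=0$, and almost surely*

$$(x,z,a,b)\in\operatorname*{argmin}_{G_y}\,(a-\phi^*b-\lambda\cdot z).$$

*If $\mu_1$ is carried by $n$ points, some extremal prior has at most $n+q$ atoms.*

*Proof.* See Appendix G.

**Remarks:** The components of $\psi$ may be centred indicators. So the corollary covers overlapping set constraints, with or without a prescribed marginal density.

For partition masses alone, $K'=K$, and admissible functions are bounded. Let $\Gamma_i$ be the set of limits of sequences in $K_i$ along which $f-\phi^*g$ tends to its infimum over $K_i$. The extremal priors are then exactly

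$$\sum_{i=1}^np_i\nu_i,\qquad\nu_i\in\mathcal P(\Gamma_i).$$

For continuous $f,g$, we have $\Gamma_i=\operatorname{argmin}_{\overline K_i}(f-\phi^*g)$. Taking point masses for the $\nu_i$ recovers the fixed-point tuples of Salako and Muhammad.

### 3.2. Discontinuous Objectives under Overlapping Marginals

**Corollary 3.2.** *Let $\mathcal D$ be regular, and let the $T_j$ and $\psi$ be continuous. For every admissible $(f,g)$ there is an analytic set $\Gamma\subseteq K$ such that the extremal priors are exactly the $\mathbb P\in\mathcal D$ with $\mathbb P(\Gamma)=1$.*

*Proof.* See Appendix G.

**Remarks:** This applies to every acyclic marginal specification, and to $k$-wise independent coordinates with prescribed laws. With $f=1-\mathbf 1_E$ and $g\equiv1$, it describes all limits of sequences that maximise the probability of a Borel event $E$. The exchange conditions in Theorem 3.4 of Salako and Muhammad identify the priors that attain this supremum, and there may be none.

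For example, take two uniform marginals and $E=\{x_1<x_2\}\cup\{x_1\text{ rational}\}$. Small cyclic shifts show that $\sup\mathbb P(E)=1$, and the supremum is not attained (cf. Côté and Wang, 2026). The ordinary closure of the graph contains a point with $a=0$ above every $x$, so it would declare every coupling extremal. But $\{a<1/2,\ x_1>x_2\}$ is an idle box. Hence every extremal prior is carried by $\{x_1\le x_2\}$, and the only one is the uniform law on the diagonal.

## 4. Discussion: Interpretation, Convergence, and Limitations

Under partition constraints, mass can move independently within each cell, so the cellwise minimisers of $f-\phi^*g$ determine the support. Further constraints couple these movements. The multiplier accounts for the coupling, and regularity is exactly the condition under which a suitable multiplier always exists.

The multiplier also controls minimising sequences. For regular $\mathcal D$ and a fixed-point triple, put $H:=h_{\phi^*,u}+\bar u$. Appendix D shows that $H\ge0$ on $G\setminus N$, with zero set $M$. Markov's inequality then gives, for every $\mathbb P\in\mathcal D$ and $\varepsilon>0$,

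$$\mathbb P(H\circ\iota\ge\varepsilon)\le\frac{\mathbb E_{\mathbb P}[g]}{\varepsilon}\left(\frac{\mathbb E_{\mathbb P}[f]}{\mathbb E_{\mathbb P}[g]}-\phi^*\right).$$

The results have three limitations. First, the domination $|\psi|\le w$ prevents moments from escaping to infinity, and we do not treat undominated moment functions. Second, the necessity of regularity concerns all integrable objectives; we do not claim it when only bounded objectives are tested. Third, for $J\ge2$ and general Borel data, the proofs establish the existence of $G$ and $u$ but do not compute them.

## Appendix A. Proof of Proposition 2.2

Fix a countable base $(O_k)$ of $\Omega$. For each $k$, consider the tuples $(A_j)_j$ for which $O_k\cap\bigcap_j\{y_j\in A_j\}$ is idle. They form a separable space under the pseudometric $\sum_j\mu_j(A_j\triangle A_j')$. Choose a countable dense family for each $k$, and let $G$ be the complement of the union of all the corresponding boxes.

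Consider an idle box with open part $O_k$ and tuple $(A_j)$. Choose tuples $(A^n_j)$ from the $k$th family with $\sum_{n,j}\mu_j(A_j\setminus A^n_j)<\infty$. By Borel–Cantelli, $N_j:=\limsup_n(A_j\setminus A_j^n)$ is null. If $y_j\in A_j\setminus N_j$ for every $j$, then $y_j\in A_j^n$ for every $j$ and all large $n$. So the box meets $G$ only inside $\bigcup_j\{y_j\in N_j\}$.

Every idle box is a countable union of boxes of this kind, and countable unions of thin sets are thin. This proves existence. If $G'$ is another such set, then $G\setminus G'$ is covered by countably many idle boxes, so it lies in a thin set. Uniqueness follows by symmetry.

For the last assertion, write

$$\{H<0\}=\bigcup_{r_1,\dots,r_J\text{ rational}}\Bigl\{c+\sum_jr_j<0\Bigr\}\cap\bigcap_j\{v_j(y_j)<r_j\}.$$

If $H\circ\iota\ge0$ q.s., all these boxes are idle, so $G\cap\{H<0\}$ lies in a thin set. The converse holds because $\iota(x)\in G\setminus N$ q.s. for every thin $N$. ∎

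## Appendix B. Proof of Proposition 2.3

Since $|\psi|\le w$, the class $\mathcal D$ is closed under countable mixtures. Hence $\sup_{\mathcal D}\mathbb E_{\mathbb P}|c|<\infty$: if $\mathbb E_{\mathbb P_n}|c|\ge2^n$, then $c$ is not integrable under $\sum_n2^{-n}\mathbb P_n$. Assume first that $c\ge0$.

*Step 1: one prior detects the relevant inequalities.* For $\mathbb P\in\mathcal D$, the map $u\mapsto U_u$ is continuous from $\mathcal U$ to $L^1(\mathbb P)$. So the set $\{u:U_u\ge c\ \ \mathbb P\text{-a.s.}\}$ is closed. As $\mathcal U$ is separable, the intersection of these sets over $\mathcal D$ equals the intersection over some countable subfamily. The same is true with $0$ in place of $c$. Mixing all the priors involved gives $\mathbb P_0\in\mathcal D$ such that, for every $u$,

$$U_u\ge0\ \ \mathbb P_0\text{-a.s.}\ \Rightarrow\ U_u\ge0\text{ q.s.},\qquad U_u\ge c\ \ \mathbb P_0\text{-a.s.}\ \Rightarrow\ U_u\ge c\text{ q.s.}\tag{4}$$

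This step does not use regularity. Below, "a.s." refers to $\mathbb P_0$.

*Step 2: compactness.* Suppose that $U_{u^n}\ge\xi_n\ge0$ a.s., $\bar u^n\le t$, and $\xi_n\to\xi$ a.s. We claim that $U_u\ge\xi$ a.s. for some $u$ with $\bar u\le t$.

By (4) and regularity, we may assume $\|u^n\|\le Ct$. Komlós's theorem (1967) says that an $L^1$-bounded sequence has a subsequence along which, and along every further subsequence, the Cesàro means converge a.e. to one integrable function. Apply it to each $(u^n_j)_n$ in turn, and arrange also that $\lambda^n$ converges. The Cesàro means of $U_{u^n}$ then converge a.s. to a potential $U_u\ge\xi$. Fatou's lemma gives $\bar u\le t$.

*Step 3: a closed cone.* Let

$$\mathcal C:=\{\xi\in L^\infty(\mathbb P_0):\ \xi\le U_u\text{ a.s. for some }u\text{ with }\bar u\le0\}.$$

This is a convex cone. By Step 2, applied after adding the constant $1$, its intersection with the unit ball is closed under a.s. convergence. That convex set is therefore closed in $L^2(\mathbb P_0)$, hence weakly closed there, hence weak\* closed in $L^\infty(\mathbb P_0)$. By the Krein–Šmulian theorem, $\mathcal C$ is weak\* closed.

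*Step 4: separation.* Suppose that $\min(c,n)-V\notin\mathcal C$. Then some $\zeta\in L^1(\mathbb P_0)$ pairs positively with this function and non-positively with all of $\mathcal C$. As $\mathcal C$ contains the bounded non-positive functions, $\zeta\ge0$. Normalise $\mathbb P:=\zeta\mathbb P_0$ to a probability measure.

For bounded Borel $v$, both signs of $v\circ T_j-\int v\,d\mu_j$ belong to $\mathcal C$. So $(T_j)_\#\mathbb P=\mu_j$, and $\mathbb E_{\mathbb P}[w]=\bar w:=\sum_j\int w_j\,d\mu_j$. Also $\min(w\pm\psi_i,k)-\bar w\in\mathcal C$ for each component $\psi_i$ and each $k$. Letting $k\to\infty$ gives $\pm\mathbb E_{\mathbb P}[\psi_i]\le0$. Thus $\mathbb P\in\mathcal D$ and $\mathbb E_{\mathbb P}[c]>V$, a contradiction.

*Step 5: conclusion.* Each $\min(c,n)$ is therefore a.s. below a potential of mean at most $V$. Step 2 and (4) give $U_u\ge c$ q.s. with $\bar u\le V$. Taking expectations gives $\bar u\ge V$.

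For general $c$, first find a potential $U\ge|c|$ q.s. Apply the result to $(c+U)^+$, and subtract $U$. ∎

## Appendix C. Proof of Proposition 2.4

*Step 1: uniform integrability.* Proposition 2.3, applied to $|f|+|g|$, and the bound $|\psi|\le w$ give non-negative $W_j\in L^1(\mu_j)$ with $|f|+|g|+|\psi|\le\sum_jW_j\circ T_j$ q.s. By Proposition 2.2,

$$|a|+|b|+|z|\le\sum_jW_j(y_j)\qquad\mathbb Q\text{-a.s. for every }\mathbb Q\in\widehat{\mathcal D}.$$

Each $W_j(y_j)$ has a fixed law. So $\widehat{\mathcal D}$ is tight, and $a,b,z$ are uniformly integrable over it.

*Step 2: closedness.* Let $\mathbb Q_n\in\widehat{\mathcal D}$ converge weakly to $\mathbb Q$. The laws of the $y_j$ pass to the limit, and $\mathbb E_{\mathbb Q}[z]=0$ by Step 1.

Let $B$ be one of the boxes forming $\Omega\setminus G$, with tuple $(A_j)$. Enlarge each $A_j$ to an open set, adding $\mu_j$-measure less than $\varepsilon$. The resulting box $B'$ is open, so

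$$\mathbb Q(B)\le\mathbb Q(B')\le\liminf_n\mathbb Q_n(B')\le J\varepsilon.$$

Thus $\mathbb Q(G)=1$, and $\widehat{\mathcal D}$ is compact.

*Step 3: density.* The convex set $\iota_\#\mathcal D$ lies in $\widehat{\mathcal D}$. If $\mathbb Q\in\widehat{\mathcal D}$ were outside its closure, separation would give $c\in C_b(\Omega)$ with

$$\mathbb E_{\mathbb Q}[c]>V:=\sup_{\mathcal D}\mathbb E_{\mathbb P}[c\circ\iota].$$

Take $U_u\ge c\circ\iota$ q.s. with $\bar u=V$. Proposition 2.2 gives $\lambda\cdot z+\sum_ju_j(y_j)\ge c$ $\mathbb Q$-a.s. Hence $V\ge\mathbb E_{\mathbb Q}[c]$, a contradiction.

*Step 4: minimisers.* By Step 1, $\mathbb E_{\mathbb Q}[a]$ and $\mathbb E_{\mathbb Q}[b]$ are continuous on $\widehat{\mathcal D}$. By Step 3, $\mathbb E_{\mathbb Q}[b]\ge\inf_{\mathcal D}\mathbb E_{\mathbb P}[g]>0$. Compactness and density now give (2).

A minimiser is a limit of measures $\iota_\#\mathbb P_n$ whose objective values tend to $\phi^*$, so its $x$-marginal is extremal. Conversely, let $(\mathbb P_n)$ be a minimising sequence that converges to $\mathbb P$. Any subsequential limit of $\iota_\#\mathbb P_n$ is a minimiser with $x$-marginal $\mathbb P$. ∎

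## Appendix D. Proof of Theorem 2.6

For $\mathbb Q'\in\widehat{\mathcal D}$ under which $a$ and $b$ are integrable,

$$\mathbb E_{\mathbb Q'}[h_{\phi,u}+\bar u]=\mathbb E_{\mathbb Q'}[a]-\phi\,\mathbb E_{\mathbb Q'}[b].\tag{5}$$

For a fixed-point triple, (E2) makes the right side vanish at $\mathbb Q'=\mathbb Q$. By (E1), therefore,

$$\min_{G\setminus N}h_{\phi,u}=-\bar u.\tag{6}$$

*1 implies 2.* Since $\mathbb E_{\mathbb P}[g]$ is positive and bounded over $\mathcal D$, we have $\inf_{\mathcal D}\mathbb E_{\mathbb P}[f-\phi^*g]=0$. Proposition 2.3, after a change of sign, gives $u$ with $\bar u=0$ and $U_u\le f-\phi^*g$ q.s. By Proposition 2.2, $h_{\phi^*,u}\ge0$ on $G\setminus N$ for some thin $N$.

Let $\mathbb Q$ minimise (2). It satisfies (E2), and (5) shows that it is concentrated on the zero set of $h_{\phi^*,u}$ in $G\setminus N$. This is (E1).

*2 implies 3.* Let $f$ have constant expectation over $\mathcal D$, and take $g\equiv1$. Then $\phi^*$ is that constant. For a triple with $\phi=\phi^*$, (6) and Proposition 2.2 give

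$$f-\phi^*-U_u+\bar u\ge0\quad\text{q.s.}$$

The left side has expectation zero under every $\mathbb P\in\mathcal D$, so it vanishes q.s. Constants are potentials, so $f$ is q.s. a potential.

*3 implies 1.* The subspace $\mathcal N:=\{u:U_u=0\text{ q.s.}\}$ is closed in $\mathcal U$. Suppose that $\mathcal D$ is not regular. A q.s. non-negative potential of mean zero vanishes q.s. After normalisation, we therefore obtain $u^n$ with $U_{u^n}\ge0$ q.s. and $\bar u^n=1$, whose norms in $\mathcal U/\mathcal N$ tend to infinity.

For $\alpha\in\ell^1$, the series $\sum_n\alpha_nU_{u^n}$ converges absolutely q.s. and in every $L^1(\mathbb P)$, $\mathbb P\in\mathcal D$. Its expectation is $\sum_n\alpha_n$. Applying statement 3 to the positive and negative parts of $\alpha$ shows that the sum is q.s. a potential. This defines a linear map $L:\ell^1\to\mathcal U/\mathcal N$.

Suppose that $\alpha^k\to\alpha$ and $L\alpha^k\to[v]$. In each $L^1(\mathbb P)$, the potential of $L\alpha^k$ converges both to $\sum_n\alpha_nU_{u^n}$ and to $U_v$. Hence $L\alpha=[v]$. By the closed graph theorem, $L$ is bounded. But $L$ sends the $n$th unit vector to $[u^n]$, a contradiction.

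*The remaining assertions.* Let $\mathcal D$ be regular, and take any fixed-point triple. By (5) and (6), every $\mathbb Q'\in\widehat{\mathcal D}$ satisfies $\mathbb E_{\mathbb Q'}[a]\ge\phi\,\mathbb E_{\mathbb Q'}[b]$, with equality exactly when $\mathbb Q'(M)=1$. Equality holds for $\mathbb Q$. So $\phi$ is the minimum in (2), and the minimisers are the members of $\widehat{\mathcal D}$ carried by $M$. Each of them satisfies (E1) and (E2). Proposition 2.4 now gives (3). ∎

## Appendix E. Proof of Theorem 2.7

We use two selection results for a Borel map $T$ defined on a Borel set $A$ (Bertsekas and Shreve, 1978, Propositions 7.47–7.50). First, $T$ has a universally measurable right inverse on the analytic set $T(A)$. Second, the fibrewise infimum of a Borel function is universally measurable, and where it is finite the right inverse can be chosen to attain it within $\varepsilon$.

We also use a mixing observation. Let $\mathcal E$ be a convex class of priors, and suppose that $0$ is in the relative interior of $\{\mathbb E_{\mathbb P}[\psi]:\mathbb P\in\mathcal E\}$. Given $\mathbb P\in\mathcal E$ and a small $\varepsilon>0$, some $\mathbb P'\in\mathcal E$ has $\mathbb E_{\mathbb P'}[\psi]=-\varepsilon\mathbb E_{\mathbb P}[\psi]$. Then $(\varepsilon\mathbb P+\mathbb P')/(1+\varepsilon)$ satisfies the moment constraints. So imposing these constraints on $\mathcal E$ creates no new polar sets.

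**Part (a): regularity.** Write $T=T_1$ and $\mu=\mu_1$, and take $\mathbb P_0$ as in (4). The functions $u_1\circ T$ form a closed subspace of $L^1(\mathbb P_0)$, isometric to $L^1(\mu)$. Adding the finite-dimensional span of the components of $\psi$ preserves closedness.

By the open mapping theorem, there is $C$ such that each $u$ has a $v$ with $U_v=U_u$ $\mathbb P_0$-a.s. and $\|v\|\le C\,\mathbb E_{\mathbb P_0}|U_u|$. Applying (4) to $\pm(u-v)$ shows that the equality holds q.s. If $U_u\ge0$ q.s., the bound reads $\|v\|\le C\bar u$.

**Part (a): polar sets.** We use facial reduction (Borwein and Wolkowicz, 1981), starting from $K^0:=K$. Given a Borel set $K^k$ that carries every prior in $\mathcal D$, put

$$\mathcal D_k:=\{\mathbb P:T_\#\mathbb P=\mu,\ \mathbb P(K^k)=1\},\qquad B_k:=\{\mathbb E_{\mathbb P}[\psi]:\mathbb P\in\mathcal D_k\}.$$

The set $B_k$ is convex and contains $0$. If $0$ is in its relative interior, stop and set $K':=K^k$.

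Otherwise, choose $\lambda$ such that $\lambda\cdot m$ is non-negative and not identically zero for $m\in B_k$. Let $v$ be a Borel function equal $\mu$-a.e. to

$$y\mapsto\inf\{\lambda\cdot\psi(x):x\in K^k,\ T(x)=y\}.$$

Then $|v|\le|\lambda|w_1$ a.e., and selection gives $\int v\,d\mu=\inf_{m\in B_k}\lambda\cdot m=0$. So every prior in $\mathcal D$ is carried by

$$K^{k+1}:=\{x\in K^k:\lambda\cdot\psi(x)=v(T(x))\}.$$

Moreover $B_{k+1}\subseteq B_k\cap\lambda^\perp$, which has smaller dimension than $B_k$. The procedure therefore stops after at most $q$ steps.

At the last stage, $\mathcal D$ and $\mathcal D_k$ have the same polar sets, by the mixing observation. If $\mu(T(A\cap K'))=0$, then $A$ is polar. Otherwise, push $\mu$ forward by a right inverse of $T|_{K'}$ that takes values in $A$ on $T(A\cap K')$. This gives a prior in $\mathcal D_k$ that charges $A$.

**Part (b): regularity.** We eliminate one set at a time, as in dynamic programming. The case $J=1$ is immediate. For $J\ge2$, put $R:=S_J\cap\bigcup_{j<J}S_j$, which lies in some $S_i$ with $i<J$. Let $\mathcal D'$ be the class defined by the first $J-1$ marginals. Let $\kappa(x_R,\cdot)$ be the conditional law of $x_{S_J\setminus R}$ given $x_R$ under $\mu_J$.

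Since $\mathcal D\ne\varnothing$, the measures $\mu_i$ and $\mu_J$ have the same $R$-marginal. Hence any $\mathbb P'\in\mathcal D'$ becomes a member of $\mathcal D$ when the coordinates in $S_J\setminus R$ are redrawn from $\kappa$.

Suppose that $U=U'+u_J(x_{S_J})\ge0$ q.s., where $U'$ collects the first $J-1$ terms. Let $e(x_R)$ be the essential infimum of $u_J(x_R,\cdot)$ under $\kappa(x_R,\cdot)$. This is a Borel function. By the redrawing construction, under every $\mathbb P'\in\mathcal D'$,

$$-U'(x)\le e(x_R)\le\int u_J(x_R,\cdot)\,d\kappa(x_R,\cdot)\quad\text{a.s.}$$

So $e$ is integrable, and $U'+e(x_R)$ is a q.s. non-negative potential for $\mathcal D'$. Also $u_J-e\ge0$ $\mu_J$-a.e. By induction, and because $\mathcal D\subseteq\mathcal D'$, the potential $U$ has a representation with non-negative components. The norm of that representation equals its mean.

**Part (c): regularity.** The hypotheses give $\delta\pi_{S_j}\le\mu_j\le\delta^{-1}\pi_{S_j}$. Let $\mathcal R$ be the family of all subsets of members of $\mathcal H$. We use the Hoeffding components

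$$\Delta_RU:=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,\mathbb E_\pi[U\mid x_{R'}].$$

For $U=U_u$ and $R\in\mathcal R$,

$$u_j=\sum_{R'\subseteq S_j}\Delta_{R'}u_j,\qquad\Delta_RU=\sum_{j:\,S_j\supseteq R}\Delta_Ru_j.$$

Each identity holds $\pi$-a.e. and involves only the coordinates of one member of $\mathcal H$, so it holds q.s. Hence $U=\sum_{R\in\mathcal R}\Delta_RU$ q.s.

Assign each $R$ to one set $S_j$ containing it. If $U\ge0$ q.s., the resulting multiplier has norm at most

$$\delta^{-1}\sum_{R\in\mathcal R}2^{|R|}\,\mathbb E_\pi|U|\le3^d\delta^{-2}\,\mathbb E_\nu|U|=3^d\delta^{-2}\,\bar u.$$

**Parts (b) and (c): polar sets.** The stated sets are clearly polar. For the converse we use a theorem of Kellerer (1984); see also Beiglböck and Griessler (2019). It says that an analytic subset of $\prod_jY_j$ that is null under every coupling of $\mu_1,\dots,\mu_J$ lies in a set $\bigcup_j\{y_j\in N_j\}$ with $\mu_j(N_j)=0$.

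Suppose that a Borel set $A$ is not of the stated form. Then some coupling charges the image of $A$ under $x\mapsto(x_{S_j})_j$. Restrict the coupling to that image and lift it to $A$ by selection. This gives a non-zero measure $\rho$ on $A$ with $\rho_{S_j}\le\mu_j$ for all $j$.

In case (b), the non-negative measures $\mu_j-\frac12\rho_{S_j}$ have equal positive mass and agree on overlaps. Gluing them successively by conditional laws, as above, gives a measure $\rho'$ with these marginals. Then $\rho'+\frac12\rho\in\mathcal D$ charges $A$.

In case (c), the densities $r_R:=d\rho_R/d\pi_R$, $R\in\mathcal R$, are bounded. So

$$r:=\sum_{R\in\mathcal R}\ \sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,r_{R'}$$

is bounded. Integrating out any coordinate of $R$ annihilates the term indexed by $R$. Möbius inversion then gives $\mathbb E_\pi[r\mid x_{S_j}]=r_{S_j}$. For small $\varepsilon>0$ we have $\nu\ge\varepsilon r\pi$, so $\nu-\varepsilon r\pi+\varepsilon\rho$ belongs to $\mathcal D$ and charges $A$.

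**Part (d).** The polar sets agree by the mixing observation. Let $B:=\{\mathbb E_{\mathbb P}[\psi]:\mathbb P\in\mathcal D^\circ\}$ and $\Lambda:=\operatorname{span}B$. Choose $r>0$ such that $B$ contains the ball of radius $r$ about $0$ in $\Lambda$.

Suppose that $U^\circ+\lambda\cdot\psi\ge0$ q.s., where $U^\circ$ is a potential for $\mathcal D^\circ$ with mean $\bar u$. If $\lambda'\perp\Lambda$, then $\lambda'\cdot\psi$ has expectation zero throughout $\mathcal D^\circ$. By Theorem 2.6, it is q.s. a potential for $\mathcal D^\circ$ with mean zero. Absorbing it into $U^\circ$, we may assume $\lambda\in\Lambda$.

Taking expectations gives $\bar u+\lambda\cdot m\ge0$ for all $m\in B$, so $|\lambda|\le\bar u/r$. Now $U^\circ+|\lambda|w$ is a q.s. non-negative potential for $\mathcal D^\circ$ with mean at most $(1+\bar w/r)\bar u$. Represent it using the regularity of $\mathcal D^\circ$, subtract $|\lambda|w$, and add $\lambda\cdot\psi$. The resulting multiplier has norm at most a constant times $\bar u$. ∎

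## Appendix F. Proof of Theorem 2.8

**Part (a).** We start from the three-marginal table of Petrache (2019), and encode it by pair marginals in the spirit of De Loera and Onn (2006).

*Step 1: a table with one degree of freedom.* Index the three positions of $\mathbb N^3$ by $\mathbb Z_3$. Let $\mathcal T$ consist of $c^0=(1,1,1)$, at level $0$, and the triples $c^{n,i}$, at level $n\ge1$, that have $n+1$ in position $i$ and $n$ elsewhere. Write $c^{0,i}:=c^0$.

A function $e$ on $\mathcal T$ has vanishing one-dimensional marginals exactly when

$$e(c^{n-1,i})+\sum_{i'\ne i}e(c^{n,i'})=0\qquad(n\ge1,\ i\in\mathbb Z_3).$$

The three equations for a given $n$ determine level $n$ from level $n-1$. So the solutions are the multiples of $(-1/2)^\ell$, where $\ell$ is the level.

*Step 2: three pair marginals.* Let

$$Z:=\{(c,(i,c_i),k):\ c\in\mathcal T,\ i\in\mathbb Z_3,\ k\in\{i,i+1\}\}\subseteq\mathcal T\times(\mathbb Z_3\times\mathbb N)\times\mathbb Z_3.$$

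Give each point the level of its first coordinate. Define $\sigma:=(-1/2)^\ell$ where $k=i$, and $\sigma:=-(-1/2)^\ell$ where $k=i+1$. The pair marginals of $\sigma$ vanish.

Conversely, consider any function on $Z$ with vanishing pair marginals. The $(1,2)$-marginal forces its values at $k=i$ and $k=i+1$ to be opposite, say $e_i(c)$ and $-e_i(c)$. The $(1,3)$-marginal forces $e_i(c)$ to be independent of $i$. The $(2,3)$-marginal then gives the equations of Step 1. So the function is a multiple of $\sigma$.

With a normalising constant $\gamma$, put

$$p_t:=\gamma\Bigl[\Bigl(1+\frac1{\ell+1}\Bigr)|\sigma|+t\sigma\Bigr].$$

For $|t|\le1$, this is a probability law that is strictly positive on $Z$. For $|t|>1$, it is negative somewhere, because $\sigma$ takes both signs at every level. Any law with the pair marginals of $p_0$ is carried by $Z$, by the $(1,2)$- and $(2,3)$-marginals. So the laws with these marginals are exactly the $p_t$ with $|t|\le1$.

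*Step 3: larger patterns.* For a cycle of length $k\ge4$, take $x_3=x_4=\dots=x_k$. The edge marginals force these equalities, so the feasible laws are again the $p_t$.

For the family of all $(k-1)$-subsets of $k$ coordinates, set $p_t^{(3)}:=p_t$ and use the Lawrence lifting

$$p_t^{(k+1)}:=\tfrac12\,p_t^{(k)}\otimes\delta_0+\tfrac12\,p_{-t}^{(k)}\otimes\delta_1.$$

Its $k$-dimensional marginals do not depend on $t$. For any law with these marginals, twice the slice $x_{k+1}=0$ has the $(k-1)$-dimensional marginals of $p_0^{(k)}$. By induction it equals some $p^{(k)}_t$, and the marginal on the first $k$ coordinates determines the other slice.

For both patterns, then, the feasible laws form a non-constant affine family $(p_t)_{|t|\le1}$ with a common support. Each level contains boundedly many points, each of mass $O(2^{-\ell})$.

*Step 4: an arbitrary cyclic family.* Join two coordinates when they lie in a common member of $\mathcal H$. By Beeri et al. (1983), $\mathcal H$ is acyclic exactly when this graph on $\bigcup_jS_j$ is chordal and each of its cliques lies in a member of $\mathcal H$.

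So we can choose $W$ to be either a chordless cycle of length at least four, or a minimal clique contained in no member. The maximal traces $S_j\cap W$ are then either the edges of the cycle, or all subsets of $W$ of size $|W|-1$, with $|W|\ge3$. Take the corresponding family $(p_t)$ on $W$.

*Step 5: smoothing.* Number the labels of each coordinate by positive integers, in order of first appearance by level. Points of level $\ell$ then have labels $O(\ell+1)$. Let $\beta_r$ be a smooth probability density supported in $I_r:=[\frac1{2r+1},\frac1{2r}]$, obtained by rescaling a fixed bump function. Let $\mathbb P_t$ have density

$$\sum_{(r_i)}p_t\bigl((r_i)_{i\in W}\bigr)\prod_{i\in W}\beta_{r_i}(x_i)$$

on $K$. Any fixed derivative of the level-$\ell$ terms is bounded by $2^{-\ell}$ times a polynomial in $\ell$, so the density is $C^\infty$. The $\mathbb P_t$ have the same null sets and the same $S_j$-marginals. Use those marginals to define $\mathcal D$.

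Under any $\mathbb P\in\mathcal D$, each $x_i$ with $i\in W$ lies a.s. in some interval $I_{r_i}$, and the label vector $(r_i)$ has law $p_t$ for some $|t|\le1$. Choose $r^\circ$ such that $p_t(r^\circ)$ is strictly increasing in $t$. The block $\prod_{i\in W}I_{r^\circ_i}$ is at positive distance from all the other blocks. So there is a smooth $[0,1]$-valued function $f$ of $x_W$ that equals $1$ on this block and $0$ on the others.

Then $\mathbb E_{\mathbb P}[f]=p_t(r^\circ)$. Hence $\mathbb P_-:=\mathbb P_{-1}$ attains $\phi^*$, while $\mathbb P_+:=\mathbb P_1$ has a larger value. Since $f$ is continuous, $\mathbb P_+$ is not extremal.

**Part (b).** We reweight the irrational-rotation example of Ambrosio and Pratelli (2003). Let $\tau$ be an irrational rotation of $[0,1)$, and let $F$ be the closure of the union of the graphs of the identity and $\tau$. Prescribe the uniform first marginal and the second marginal density $1+\frac12(s-\tau^{-1}s)$.

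A prior on $F$ with uniform first marginal puts a density $\alpha(s)\in[0,1]$ on $(s,s)$ and the density $1-\alpha(s)$ on $(s,\tau s)$. Its second marginal is correct exactly when $\alpha(s)-s/2$ is a.e. invariant under $\tau$. By ergodicity, $\alpha(s)=(s+t)/2$ for a constant $t$, and the bounds on $\alpha$ hold exactly when $t\in[0,1]$.

For all such $t$, we have $0<\alpha<1$ a.e., so the feasible priors are mutually equivalent. The expectation of $f$ is strictly decreasing in $t$. So only $t=1$ gives an extremal prior.

**Irregularity.** If either specification were regular, Proposition 2.3 would give a potential $U\le f$ q.s. with mean $\phi^*$. The minimiser would be carried by $\{f=U\}$. So would every equivalent feasible prior, which would then also attain $\phi^*$. This contradicts both constructions. ∎

## Appendix G. Proofs of Corollaries 3.1 and 3.2

**Corollary 3.1.** For each basic open set $O_k$, let $A_k$ be a Borel set that equals $Y_1\setminus T_1(K'\cap\iota^{-1}(O_k))$ up to a $\mu_1$-null set. By Theorem 2.7(a), the box $O_k\cap\{y\in A\}$ is idle exactly when $\mu_1(A\setminus A_k)=0$. We may therefore take

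$$G=\Omega\setminus\bigcup_k\bigl(O_k\cap\{y\in A_k\}\bigr).$$

For a.e. $y$ and all $k$, we have $y\in A_k$ exactly when $O_k$ misses $\iota(K'\cap T_1^{-1}(y))$. So the section of $G$ at $y$ is $G_y$ for a.e. $y$.

Take a fixed-point triple $(\phi^*,u,\mathbb Q)$, with $u=(u_1,\lambda)$. Since $\mathbb Q(M)=1$ and $y\sim\mu_1$, almost every section of $M$ is non-empty. The term $u_1(y)$ is constant on each section. Hence almost every section of $M$ equals $\operatorname{argmin}_{G_y}(a-\phi^*b-\lambda\cdot z)$, and (3) gives the characterisation.

Richter's theorem (1957) says that the mean of an integrable map into $\mathbb R^k$ is a convex combination of at most $k+1$ of its values. If $\mu_1$ is carried by $n$ points, apply it on $M$ to $z$ and the indicators of $n-1$ of those points. This gives a member of $\widehat{\mathcal D}$ carried by at most $n+q$ points of $M$. ∎

**Corollary 3.2.** The set where $y\ne(T_j(x))_j$ or $z\ne\psi(x)$ is an open idle box. Take a fixed-point triple, and enlarge its thin set $N$ so that this box misses $G\setminus N$. Condition (E1) is preserved. Let $\Gamma$ be the projection of $M$ to $K$, which is analytic.

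The $x$-marginal of any $\mathbb Q'$ in (3) belongs to $\mathcal D$ and is carried by $\Gamma$. Conversely, let $\mathbb P\in\mathcal D$ be carried by $\Gamma$. Push $\mathbb P$ forward by a universally measurable right inverse of the projection $M\to\Gamma$. Since $y=(T_j(x))_j$ and $z=\psi(x)$ on $M$, the result belongs to $\widehat{\mathcal D}$. By (3), $\mathbb P$ is extremal. ∎
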